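# The Critical Curvature of the Distributed Regularized Primal-Dual Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much regularization of the dual variables is needed for the iterates of the distributed primal-dual method to converge. We consider smooth convex problems whose global constraints are affine or nondegenerate, and we allow node $i$ to weight the constraints by a factor $c_i$. For a small constant step size $\alpha$, the worst-case critical curvature of the regularizer is $\max\{0,1-2\Gamma\}\,\alpha\|A\|^2$ to leading order. Here $A$ is the constraint Jacobian, and $\Gamma$ is the sum of the autocovariances of the weights along the random walk on the network. Above this value the iterates converge without time averaging. Below it they fail to converge on a linear program in one variable. When $\Gamma>1/2$, the consensus step replaces the regularizer altogether, and a weighted mean of the nodes' limits is exactly feasible. On a ring of 100 nodes, varying the weights by 3.2% is enough.**

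## I. Introduction

Consider $n$ nodes that hold private convex costs $f_i$, share convex constraints $g=(g_1,\dots,g_m)$, and cooperate over a graph to solve

$$\min_{x\in\mathcal X} f(x)\equiv\frac1n\sum_{i=1}^n f_i(x),\qquad\text{subject to: } g(x)\preceq0. \tag{1}$$

In the method of Badiei and Li [1], each node takes a descent-ascent step on its Lagrangian, averages with its neighbors, and projects. A regularizer of curvature $\eta$ keeps the dual variables of order $1/\eta$, at the price of a constraint violation. The analysis treats disagreement between nodes as an error to be bounded. We ask a different question: *how small can the curvature be before the iterates stop converging, and can the network supply some of it?*

The guarantees for dual regularization in [1], [2], [3] concern time averages or regret. The scaling $\eta\propto\alpha$ used below comes from [2]. Convergence of the iterates themselves is known when the primal variable is regularized as well [4], or when perturbed or reflected gradients are added [5], [6]. On a single processor, plain descent-ascent fails on unconstrained bilinear problems unless its step sizes are time-varying, asymmetric and sometimes negative [7].

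The closest work couples the iterate to a passive copy of itself, in continuous time [8] and in discrete time [9]. This can be viewed as a network of two nodes. The discrete-time results cover unconstrained problems that are bilinear or strongly convex-concave. That diffusive coupling can quench oscillators of different frequencies is known in physics as amplitude death [10]. Our proof uses the storage functions of dissipativity theory [11], a cross term of Popov type, and the Poisson equation for Markov chains [12].

To our knowledge, no sharp criterion was known for a general network with private costs and projections. Our contributions are:

i) the exact critical curvature for every doubly stochastic weight matrix with a spectral gap;

ii) last-iterate rates and a dual bound that does not depend on $\eta$;

iii) weights that make the regularizer unnecessary, with no additional gradient, variable or message.

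*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm. For an array $a=(a_1,\dots,a_n)$ of scalars or vectors, we write $\bar a=\frac1n\sum_i a_i$, $a_i^\perp=a_i-\bar a$, $\langle a,b\rangle=\frac1n\sum_i a_i\cdot b_i$ and $|a|^2=\langle a,a\rangle$. The entrywise negative part is $a_-=\max\{-a,0\}$. Positive constants $C,\kappa$ may change between lines. They may depend on the problem and the network, but not on $\alpha$ or on time.

## II. Problem Statement

We assume that $f_i$ and $g_k$ are convex on $\mathbb R^d$ with Lipschitz gradients. Some smoothness is needed, since constant subgradient steps oscillate even without constraints. The set $\mathcal X\ni0$ is a product of closed, possibly unbounded, intervals. Let $\mathcal Z=\mathcal X\times\mathbb R^m_+$. We assume that the set $\mathcal Z^*$ of saddle points of $f(x)+\lambda\cdot g(x)$ on $\mathcal Z$ is non-empty and bounded. We treat two cases.

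- **(A)** $g$ is affine, with Jacobian $A$.
- **(B)** There is a nondegenerate saddle point $z^*=(x^*,\lambda^*)$, and $A=\nabla g(x^*)$.

Nondegenerate means that $x^*\in\operatorname{int}\mathcal X$, the functions are $C^2$ near $x^*$, the active constraints have independent gradients and positive multipliers, and the Hessian of the Lagrangian is positive definite on the orthogonal complement of those gradients. The saddle point is then unique.

The weight matrix $W$ is doubly stochastic, not necessarily symmetric, with second singular value $\sigma<1$. The regularizer is $\psi=\alpha\varphi$. Either $\varphi$ is $\theta$-strongly convex with Lipschitz gradient and $\theta>0$, or $\varphi=0$ and $\theta=0$. Its curvature is thus $\eta=\alpha\theta$.

Since every node knows $g$, the nodes may divide it among themselves as they wish. Fix weights $c_i>0$ with $\bar c=1$, and let

$$\mathfrak L_i(x,\lambda)=f_i(x)+c_i\,\lambda\cdot g(x)-\psi(\lambda).$$

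The average of the $\mathfrak L_i$ does not depend on $c$.

**Algorithm 1** Weighted Distributed Primal-Dual Method

> Initialize $z_i^0=(x_i^0,\lambda_i^0)=0$. With $F_j=(\nabla_x\mathfrak L_j,-\nabla_\lambda\mathfrak L_j)$, node $i$ computes
> $$z_i^{t+1}=\Pi_{\mathcal Z}\Big(\sum_{j=1}^nW_{ij}\big(z_j^t-\alpha F_j(z_j^t)\big)\Big),\qquad t=0,1,\dots$$

For $c\equiv1$ this is the iteration of [1]. We abbreviate it as $z^{t+1}=\mathcal Tz^t$ and put $x_c^t=\frac1n\sum_ic_ix_i^t$. We also write $F=(\nabla f+\nabla g^\top\lambda,-g)$ for the monotone operator of problem (1).

**Definition 1.** The *network damping* is

$$\Gamma=\sum_{k\ge1}\langle c^\perp,W^kc^\perp\rangle .$$

Equivalently, $\Gamma=\sum_{k\geq1}\operatorname{Cov}(c_{X_0},c_{X_k})$, where $(X_k)$ is the stationary random walk with transition matrix $W$.

## III. Convergence Analysis

The proofs are given in the Appendix. We begin by relating approximate fixed points to saddle points.

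**Proposition 1.** *Let $\alpha\le1$, let $z\in\mathcal Z^n$ and $\zeta\in\mathcal Z$ range over bounded sets, and put $R=|\mathcal Tz-z|$. Then*

$$|\mathcal Tz-Wz|\le C\alpha,\qquad|z^\perp|\le C(\alpha+R),\qquad F(\bar z)\cdot(\bar z-\zeta)\le C(\alpha+R/\alpha). \tag{2}$$

*In particular, if $\alpha\to0$ and $R=o(\alpha)$, then every $z_i$ approaches $\mathcal Z^*$. Moreover, for small $\alpha$ there is a fixed point $z^\alpha$ of $\mathcal T$ that stays bounded as $\alpha\to0$.*

Stability is governed by the condition

$$\theta>(1-2\Gamma)\|A\|^2,\qquad\text{that is,}\qquad\eta+2\Gamma\alpha\|A\|^2>\alpha\|A\|^2. \tag{3}$$

**Proposition 2.** *Assume (3). Let $z,\hat z$ range over a bounded subset of $\mathcal Z^n$, with $\hat z=z^\alpha$ in case (B). Put $w=z-\hat z$ and $w^+=\mathcal Tz-\mathcal T\hat z$. For small $\alpha$ there is a function $\mathcal V(z,\hat z)=(1+\mathcal O(\alpha))|w|^2$ such that*

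$$\mathcal V(\mathcal Tz,\mathcal T\hat z)\le\mathcal V(z,\hat z)-\kappa\big(|w^\perp|^2+|w^+-w|^2\big). \tag{4}$$

*In case (B), we also have $|w^+-w|\ge\kappa\alpha|w|$.*

The main difficulty is that the projections may be active at different nodes at different times. The proof handles every such pattern without weakening (3). The two propositions give our main result.

**Theorem 3.** *Assume (A) or (B), and (3). For all sufficiently small $\alpha$, the iterates of Algorithm 1 converge, and*

$$\|\lambda_i^t\|\le1+2\max_{\zeta\in\mathcal Z^*}\|\zeta\|,\qquad\|x_i^t-x_c^t\|\le C\alpha$$

*for all $i$ and $t$. Furthermore, for $T\ge1$,*

$$|f(x_c^T)-f(x^*)|\le C(\alpha+\delta_T),\qquad\big\|\Pi_{\mathbb R^m_+}(g(x_c^T))\big\|\le C(\eta+\delta_T), \tag{5}$$

*where $\delta_T=1/(\alpha\sqrt T)$ in case (A) and $\delta_T=\alpha^{-1}e^{-\kappa\alpha^2T}$ in case (B).*

The next theorem shows that (3) cannot be improved for any network or any weights.

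**Theorem 4.** *Fix $W$, $c$ and $a>0$, and suppose that $0\le\theta<(1-2\Gamma)a^2$. Let*

$$\mathcal X=[-1,1],\qquad f_i(x)=-ac_ix,\qquad g(x)=ax,\qquad\varphi(\lambda)=\theta\lambda^2/2 .$$

*For all sufficiently small $\alpha$, the iterates of Algorithm 1 do not converge. Every $z_i^t$ is at distance at least $1/2$ from the unique saddle point $(0,1)$.*

*Remark 1.* Equal weights give $\Gamma=0$. The critical curvature for the method of [1] is therefore $\alpha\|A\|^2$, whatever the graph and the condition number of the regularizer.

*Remark 2.* The term $\eta$ in (5) is attained. Suppose that $g$ is affine, $\varphi=\theta\|\lambda\|^2/2$, and the $k$-th multiplier has a positive limit at every node. Averaging the dual update gives $g_k(x_c^\infty)=\eta\bar\lambda_k^\infty$. So when $\Gamma<1/2$, convergence on the problem of Theorem 4 costs a violation of order $\alpha$. When $\Gamma>1/2$, we may take $\eta=0$, and $x_c^\infty$ is feasible. In case (B), the step size $\alpha=K\sqrt{\log T/T}$ then gives an objective error $\mathcal O(\sqrt{\log T/T})$ and a violation $\mathcal O(T^{-p})$, for any prescribed $p$ if $K$ is large enough.

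*Remark 3.* If $f_i=c_if$ and $\eta=0$, Algorithm 1 averages $n$ copies of plain descent-ascent with constant positive step sizes $\alpha c_i$. Under (3), the limit is an exact saddle point. Indeed, we may take all entries of $z^\alpha$ equal to one saddle point. Then (4) forces consensus in the limit, and a common value $\zeta=\Pi_{\mathcal Z}(\zeta-\alpha(Wc)_iF(\zeta))$ lies in $\mathcal Z^*$.

## IV. Examples

*Symmetric weights.* Let $W$ be symmetric, with eigenvalues $1,\mu_2,\dots,\mu_n$ and $\operatorname{tr}W\ge3/2$. This includes every lazy symmetric matrix with $n\ge3$. The average of $\Gamma$ over the $n$ choices $c=ne_j$ is

$$\sum_{k\ge1}(\operatorname{tr}W^k-1)=\sum_{j\ge2}\frac{\mu_j}{1-\mu_j}>\sum_{j\ge2}\mu_j\ge\frac12 .$$

By continuity, some positive $c$ has $\Gamma>1/2$. All these networks can dispense with the regularizer.

*Undirected ring.* Take weights $(\frac14,\frac12,\frac14)$, $n\ge5$, and $c_i=1+a\cos(2\pi i/n)$ with $0<a<1$. Then $c^\perp$ is an eigenvector with eigenvalue $\cos^2(\pi/n)$, so $2\Gamma=a^2\cot^2(\pi/n)$. No regularizer is needed once $a>\tan(\pi/n)$, which is less than $0.032$ for $n=100$.

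*Directed ring.* Let $W$ be the average of the identity and the cyclic shift. This matrix is normal, and $\mu/(1-\mu)$ is purely imaginary for each eigenvalue $\mu\ne1$. Hence $\Gamma=0$ for every $c$, as is also the case for exact averaging. Slow mixing alone therefore gives no damping.

## V. Conclusion

The consensus step contributes an effective curvature $2\Gamma\alpha\|A\|^2$. The iterates converge when this contribution and the regularizer's curvature together exceed $\alpha\|A\|^2$, and can fail when the sum is smaller. Only the regularizer's share makes the limit $x_c^\infty$ infeasible. We have not treated equality in (3), general convex sets $\mathcal X$, or the largest admissible step size. The $\mathcal O(\alpha)$ objective error in (5), which corrected methods such as [6] avoid, also remains.

## Appendix

### A. Proof of Proposition 1

Write $z_i^+=\Pi_{\mathcal Z}(y_i)$ for the update. Since $(Wz)_i\in\mathcal Z$, both $z_i^+-(Wz)_i$ and $y_i-z_i^+$ are $\mathcal O(\alpha)$. Hence $|z^\perp|\le\sigma|z^\perp|+C\alpha+R$, which gives the first two bounds. Averaging $(y_i-z_i^+)\cdot(\zeta-z_i^+)\le0$ over $i$ yields

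$$(\bar y-\bar z^+)\cdot(\zeta-\bar z)\le C\alpha(\alpha+R).$$

The third bound follows because $\bar y=\bar z-\alpha F(\bar z)+\mathcal O(\alpha(\alpha+R))$. If $R=o(\alpha)$, every limit point of $\bar z$ solves the variational inequality for $F$ on $\mathcal Z$, and so lies in $\mathcal Z^*$.

For existence, intersect $\mathcal Z$ with a closed cube whose interior contains $\mathcal Z^*$. The truncated iteration has a fixed point $z^\alpha$ by Brouwer's theorem. By the argument above, its entries approach the solution set of the truncated variational inequality. This set is convex, because $F$ is continuous and monotone [13, Thm. 2.3.5]. Its intersection with the open cube is the compact set $\mathcal Z^*$, so by convexity it equals $\mathcal Z^*$. The truncation is therefore inactive at $z^\alpha$ for small $\alpha$. ∎

### B. A Scalar Dissipation Inequality

The following lemma describes one coordinate of the difference of two trajectories. Its constants depend only on $W$, $c$ and $\beta$.

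**Lemma 5.** *Let $\beta\ge0$, $\beta>1-2\Gamma$ and $s\in\{-1,1\}$. There is a function $V:\mathbb R^n\times\mathbb R\to\mathbb R$ with $\big|V(w,u)-|w|^2\big|\le C|u|(|w|+|u|)$ and the following property. Let $w,e\in\mathbb R^n$ and $u,u^+\in\mathbb R$, and let $P$ be any diagonal matrix with entries in $[0,1]$. Put*

$$v=uc+e,\qquad w^+=PW(w+v),\qquad\varepsilon=|e|+|u^+-u|,$$

$$S=2\langle v,w\rangle+\beta(1+s)u^2-s\beta u^+(\bar w^+-\bar w).$$

*Then*

$$V(w^+,u^+)-V(w,u)\le S-\kappa\big(|w^\perp|^2+|w^+-w|^2\big)+C\varepsilon^2 .$$

*Proof.* Let $y=W(w+v)$, $p=y-w^+$ and $q=|u|+|w^\perp|$. A superscript $+$ on a function means evaluation at $(w^+,u^+)$.

*Step 1: the consensus step.* Put $h=\sum_{k\ge0}(W^\top)^kc^\perp$ and $b=\sum_{k\ge1}W^kc^\perp$. Both have mean zero, and

$$W^\top h=h-c^\perp,\qquad\langle h,Wc\rangle=\Gamma. \tag{6}$$

Define

$$Q(w,u)=\bar w^2-2u\langle h,w\rangle+|w^\perp-ub|^2=|w|^2-2u\langle h+b,w\rangle+u^2|b|^2 .$$

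Suppose first that $\varepsilon=0$. Then

$$\bar y=\bar w+u,\qquad\langle h,y\rangle=\langle h,w\rangle-\langle c^\perp,w\rangle+\Gamma u,\qquad y^\perp-ub=W(w^\perp-ub).$$

Since $\beta>1-2\Gamma$, there is $\kappa_0>0$ such that

$$Q(y,u)-Q(w,u)-2\langle v,w\rangle\le(1-2\Gamma)u^2-(1-\sigma^2)|w^\perp-ub|^2\le\beta u^2-4\kappa_0q^2 .$$

In general, $Q(y,u^+)-Q(w,u)-2\langle v,w\rangle$ is a quadratic form in $(w^\perp,u,e,u^+-u)$, because $\bar w$ cancels. A nonzero $\varepsilon$ thus changes it by $\mathcal O(\varepsilon(q+\varepsilon))$. Also, $\bar w^+-\bar w=\bar v-\bar p$ gives

$$S=2\langle v,w\rangle+\beta u^2+s\beta u^+\bar p+\mathcal O(\varepsilon(q+\varepsilon)).$$

By Young's inequality,

$$Q(y,u^+)-Q(w,u)\le S-s\beta u^+\bar p-3\kappa_0q^2+C\varepsilon^2 .$$

*Step 2: the projection.* We have $|p_i|\le|y_i|$ and $(w_i^+)^2-y_i^2\le-|p_i||y_i|$. With $C_0=\beta+2\max_i|h_i+b_i|$, it follows that

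$$Q^+-Q\le S-3\kappa_0q^2-\tfrac12|p|^2+C\varepsilon^2+\frac1n\sum_i|p_i|\big(C_0|u^+|-\tfrac12|y_i|\big).$$

The last sum is at most $C(u^+)^2$. If it is positive, then $|y_i|<2C_0|u^+|$ for some $i$. As $y_i=\bar w+\mathcal O(q+\varepsilon)$, this forces $|w|\le C(q+\varepsilon)$. So when $|w|\ge K|u|$, the sum is at most $C(q+\varepsilon)^2/K^2+C\varepsilon^2$.

Fix $K$ large. For any fixed $\rho>0$, with $C$ depending on $\rho$, we obtain

$$Q^+-Q\le S-2\kappa_0q^2-\tfrac12|p|^2+C\varepsilon^2\qquad\text{if }|w|\ge K|u|\text{ or }\rho|u|\le\varepsilon. \tag{7}$$

*Step 3: modifying $Q$ where $|w|=\mathcal O(|u|)$.* Define

$$\ell=-s\beta u\bar w,\quad U=\max\{Q-Mu^2,\ell\},\quad N=\min\big\{\overline{(uw)_-},\,M'u^2\big\},\quad V_0=U+\Lambda N .$$

The constants are chosen in the following order.

- Choose $M>0$ so that $U^+=\ell^+$ whenever $|w|<K|u|$ and $\varepsilon\le|u|/2$. This is possible because then $|w^+|\le C|u^+|$.
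- Choose $M'\ge1$ so that $U-\ell-4|u||c||w|\ge\frac12|w|^2$ whenever $|w|\ge M'|u|$.
- Put $\tau=\min_ic_i/(2\sqrt nM')$ and $\Lambda=16\max_ic_i/\tau$.
- Choose $0<\rho\le\tau/2$ so that $\varepsilon<\rho u$ implies $\frac12uc\preceq v\preceq2uc$.

Since $\ell-Q\le Cu^2$, we have $|V_0-Q|\le Cu^2$. Let $\omega=\min\{|u|,|w|\}$. We claim that there is $\kappa_1>0$, and in every case a number $E\ge\max\{\omega,|w^\perp|\}$, such that

$$V_0^+-V_0\le S-2\kappa_1E^2+C\varepsilon^2,\qquad|w^+-w|\le C(E+\omega^++\varepsilon). \tag{8}$$

If $\rho|u|\le\varepsilon$, then $u,u^+=\mathcal O(\varepsilon)$, and (7) gives (8) with $E=q+|p|$.

Otherwise, changing all signs if necessary, assume $u>0$ and $\varepsilon<\rho u$. Let $\nu=\overline{w_-}$. Since $W$ is doubly stochastic and $v\succeq0$,

$$\nu^+\le\overline{y_-}\le\overline{(w+v)_-}\le\nu. \tag{9}$$

Hence $N^+\le(1+\varepsilon/u)^2N\le N+C\varepsilon u$.

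If $U^+>\ell^+$, then $|w|\ge Ku$ and $U^+-U\le Q^+-Q+C\varepsilon u$. Again (7) gives (8) with $E=q+|p|$.

If $U^+=\ell^+$, the definitions of $\ell$ and $S$ give

$$U^+-U\le S-2\langle v,w\rangle-(U-\ell)+\beta\varepsilon|w|. \tag{10}$$

We take $E=|w|$ and distinguish two cases.

When $|w|\ge M'u$, the choice of $M'$ yields $V_0^+-V_0\le S-\frac12|w|^2+C\varepsilon|w|$. Since $|w^+|\le C|w|$, (8) holds.

When $|w|<M'u$, we have $N=u\nu$ and $v_i\ge\tau|w_i|$. So (9) improves to $\nu^+\le(1-\tau)\nu$, and $N^+\le(1-\tau/2)N$. Moreover,

$$2\langle v,w\rangle=\frac2n\sum_iv_i|w_i|-4\langle v,w_-\rangle\ge2\tau|w|^2-8N\max_ic_i .$$

By (10), $U\ge\ell$ and the choice of $\Lambda$, we get $V_0^+-V_0\le S-2\tau|w|^2+\beta\varepsilon|w|$. Here $|w^+|\le Cu^+$, so $|w^+|\le C\omega^+$. This proves (8).

Finally, $V=V_0-\kappa_1\omega^2$ satisfies $V^+-V\le S-\kappa_1\big(E^2+(\omega^+)^2\big)+C\varepsilon^2$. The second part of (8) completes the proof. ∎

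### C. Proof of Proposition 2

Let $v_i=-\alpha(F_i(z_i)-F_i(\hat z_i))$ and $D^2=|w^\perp|^2+|w^+-w|^2$.

*The error bound in case (B).* Suppose that it fails. Then along a sequence $\alpha\to0$ we have $w\ne0$ and $R=|w^+-w|=o(\alpha|w|)$. By Proposition 1, all $z_i$ tend to $z^*$.

For an inactive constraint $k$, the dual step before projection is at most $-\kappa\alpha$ at every node. Therefore

$$R\ge\bar\lambda_k-\bar\lambda_k^+\ge\tfrac1n\min\{\bar\lambda_k,\kappa\alpha\}.$$

These multipliers are thus $\mathcal O(R)$ at $z$, and they vanish at $z^\alpha$.

In the remaining coordinates the projection is inactive, so $w^+=W(w+v)$. There we obtain $|w^\perp|=\mathcal O(\alpha|w|)$ and $\bar v=o(\alpha|w|)$. On the other hand, in these coordinates $-\bar v/\alpha=J\bar w+o(|w|)$, where $J$ is the corresponding block of $\nabla F(z^*)$. Up to signs, $J$ is the KKT matrix, which nondegeneracy makes nonsingular [14, Lemma 16.1]. Hence $|w|=o(|w|)$, a contradiction.

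*Construction of $\mathcal V$.* If $2\Gamma>1$, take $\beta=0$. Otherwise, use (3) to choose $\beta>1-2\Gamma$ with $\beta\|A\|^2<\theta$. Write $w=(w^x,w^\lambda)$. Let $\hat A=\nabla g(\bar{\hat x})$, which equals $A$ in case (A) and tends to $A$ in case (B). Define

$$u=(u^x,u^\lambda)=\alpha\big(-\hat A^\top\bar w^\lambda,\ g(\bar x)-g(\bar{\hat x})\big),\qquad\Phi=u^\lambda\cdot\bar w^\lambda,$$

and let $u^+,\Phi^+$ be the same quantities after one step.

Projection onto an interval is nondecreasing and 1-Lipschitz. Hence each coordinate of $w$ evolves as in Lemma 5, with $e_i=v_i-c_iu$. Use $s=1$ for the primal coordinates and $s=-1$ for the dual ones, and put

$$\mathcal V=\sum_{\text{coordinates}}V-\beta\Phi .$$

Since $\|u\|\le C\alpha|w|$, we have $\mathcal V=(1+\mathcal O(\alpha))|w|^2$.

*Error terms.* Let $B_\chi(a,b)=\chi(a)-\chi(b)-\nabla\chi(b)\cdot(a-b)$, and put

$$G=\frac1n\sum_i\Big(B_{f_i+c_i\lambda_i\cdot g}(\hat x_i,x_i)+B_{f_i+c_i\hat\lambda_i\cdot g}(x_i,\hat x_i)\Big)\ge0 .$$

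Expanding the definitions gives $\langle v,w\rangle\le-\alpha G-\alpha^2\theta|w^\lambda|^2$.

A convex function $\chi$ with $L$-Lipschitz gradient satisfies $\|\nabla\chi(a)-\nabla\chi(b)\|^2\le2LB_\chi(a,b)$ [15, Thm. 2.1.5]. With $Y_i=\nabla g(x_i)-\nabla g(\hat x_i)$, it follows that

$$\nabla f_i(x_i)-\nabla f_i(\hat x_i),\quad Y_i^\top\lambda_i,\quad Y_i^\top\hat\lambda_i\quad\text{are all }\mathcal O(\sqrt G). \tag{11}$$

Let $r=\alpha\theta|w^\lambda|$ in case (A) and $r=\alpha|w|$ in case (B). Then

$$\nabla g(\hat x_i)^\top w_i^\lambda=\hat A^\top\bar w^\lambda+\mathcal O(D+r),\qquad g(x_i)-g(\hat x_i)=g(\bar x)-g(\bar{\hat x})+\mathcal O(D+r).$$

This is immediate in case (A). In case (B) it follows from $|\hat z^\perp|\le C\alpha$ and the Lipschitz continuity of $\nabla g$. The regularizer contributes $\mathcal O(\alpha r)$ to $e$, and $\|u^+-u\|\le C\alpha D$. Together with (11), this gives

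$$|e|+\|u^+-u\|\le C\alpha\Xi,\qquad\text{where }\Xi=D+\sqrt G+r .$$

*The cross terms.* Let $\Delta=\bar w^+-\bar w$. Then

$$\Phi^+-\Phi=u^{\lambda+}\cdot\Delta^\lambda+(u^{\lambda+}-u^\lambda)\cdot\bar w^\lambda=u^{\lambda+}\cdot\Delta^\lambda+\alpha\,\Delta^x\cdot\nabla g(\bar x)^\top\bar w^\lambda+\mathcal O(\alpha D^2).$$

The vector $(\nabla g(\bar x)-\hat A)^\top\bar w^\lambda$ vanishes in case (A). In case (B) it equals $Y_1^\top w_1^\lambda+\mathcal O(D+r)$, which is $\mathcal O(\Xi)$ by (11). Therefore

$$\Phi^+-\Phi=u^{\lambda+}\cdot\Delta^\lambda-u^{x+}\cdot\Delta^x+\mathcal O(\alpha D\Xi).$$

The quantities $S$ of Lemma 5 thus sum to

$$2\langle v,w\rangle+2\beta\|u^x\|^2+\beta(\Phi^+-\Phi)+\mathcal O(\alpha D\Xi).$$

By Lemma 5 and Young's inequality,

$$\mathcal V^+-\mathcal V\le-\kappa D^2-2\alpha G-2\alpha^2\big(\theta-\beta\|\hat A\|^2\big)|w^\lambda|^2+C\alpha^2(D^2+G+r^2).$$

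For small $\alpha$, the third term is nonpositive and the first two absorb $C\alpha^2(D^2+G)$. In case (A), $C\alpha^2r^2$ is zero if $\theta=0$, and is absorbed by the third term if $\theta>0$. In case (B), the error bound gives $r\le CD$. This proves (4). ∎

### D. Proof of Theorem 3

Let $\varrho=\max_{\zeta\in\mathcal Z^*}\|\zeta\|$. Apply Proposition 2 on the set $|z|\le2\varrho+2$, with $\hat z=z^\alpha$. One step increases $|z|$ by at most $C\alpha$, so induction gives

$$|z^t-z^\alpha|\le(1+\mathcal O(\alpha))|z^\alpha|,\qquad|z^t|\le2\varrho+o(1)$$

for all $t$. Since $z^0=0$, the first bound in (2) gives $|(z^t)^\perp|\le C\alpha$. This proves the bounds on $\lambda_i^t$ and $x_i^t-x_c^t$.

Let $R_t=|z^{t+1}-z^t|$. In case (A), summing (4) gives $\sum_tR_t^2\le C$. Applying (4) to the pairs $(z^{t+1},z^t)$ shows that $R_T\le2R_t$ for $t\le T$. Hence $R_T\le C/\sqrt T$, and any cluster point $z^\infty$ is a fixed point. By (4) again, $|z^T-z^\infty|\le2|z^t-z^\infty|$ for $t\le T$, so the whole sequence converges.

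In case (B), (4) and the error bound give $\mathcal V^+\le(1-\kappa\alpha^2)\mathcal V$. Hence $z^t\to z^\alpha$ and $R_T\le Ce^{-\kappa\alpha^2T}$.

In both cases $R_T/\alpha\le C\delta_T$. The dual projection can only increase a coordinate, so by convexity

$$g(x_c^T)\preceq\frac1n\sum_ic_ig(x_i^T)\preceq\frac{\bar\lambda^{T+1}-\bar\lambda^T}{\alpha}+\frac\alpha n\sum_i\nabla\varphi(\lambda_i^T).$$

This proves the second bound in (5). For $\zeta=(x^*,0)$, convexity gives $f(\bar x)-f(x^*)\le F(\bar z)\cdot(\bar z-\zeta)$, so (2) bounds the objective error from above. The inequality $f(x)-f(x^*)\ge-\lambda^*\cdot g(x)$ on $\mathcal X$ bounds it from below. ∎

### E. Proof of Theorem 4

Replacing $(\alpha,\theta)$ by $(a\alpha,\theta/a^2)$, we may assume $a=1$. Let $w=z-z^\alpha$. The entries of $z^\alpha$ tend to the interior point $(0,1)$.

We first note that $|w^+-Ww|\le C\alpha|w|$ for all $z\in\mathcal Z^n$. This is clear if no projection is active. Otherwise $|w|\ge\kappa$, and it follows from $|\mathcal Tz-Wz|\le C\alpha(1+|z|)$, applied at $z$ and at $z^\alpha$. Consequently, for a large constant $K$ and small $\alpha$, the cone

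$$|w^\perp|\le K\alpha|w|$$

contains $w^0$ and is invariant. Within it, $|w^+|=(1+\mathcal O(\alpha))|w|$ and $\|w_i\|=(1+\mathcal O(\alpha))|w|$.

Let $w$ lie in the cone with $|w|\le3/4$. Then no projection is active, so with entrywise products,

$$w^{x+}=W(w^x-\alpha cw^\lambda),\qquad w^{\lambda+}=W\big((1-\alpha^2\theta)w^\lambda+\alpha cw^x\big).$$

With $h$ as in (6), define

$$\xi=\big(\bar w^x-\alpha\langle h,w^\lambda\rangle,\ \bar w^\lambda+\alpha\langle h,w^x\rangle\big)=\bar w+\mathcal O(\alpha^2|w|).$$

By (6), the terms $\langle c^\perp,w^x\rangle$ and $\langle c^\perp,w^\lambda\rangle$ cancel from the update of $\xi$, leaving

$$\xi^+=\Omega\xi+\mathcal O(\alpha^3|w|),\qquad\Omega=\begin{pmatrix}1-\alpha^2\Gamma&-\alpha\\ \alpha&1-\alpha^2(\Gamma+\theta)\end{pmatrix}.$$

The form $H(\xi)=\alpha^{-1}\det(\xi,\Omega\xi)=\xi_1^2+\xi_2^2-\alpha\theta\xi_1\xi_2$ satisfies $H(\Omega\xi)=\det(\Omega)H(\xi)$. Hence

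$$H(\xi^+)=\big(1+\alpha^2(1-2\Gamma-\theta)+\mathcal O(\alpha^3)\big)H(\xi)\ge H(\xi).$$

Throughout the cone $H=(1+\mathcal O(\alpha))|w|^2$, and $|w^0|=1+o(1)$. It follows that $|w^t|\ge3/4-o(1)$ for all $t$, which proves the distance bound.

Suppose that the iterates converged. The limit would be a fixed point in the cone. If all its multipliers exceeded $1$, then $x_i\le(Wx)_i$ for all $i$, with equality only when $x_i=-1$. Averaging would force $x\equiv-1$. The same argument for the dual update would then give $\lambda\equiv0$, a contradiction.

So some $\lambda_i\le1$, and the cone condition bounds the limit uniformly in $\alpha$. By Proposition 1 its entries tend to $(0,1)$ as $\alpha\to0$, which contradicts the distance bound. ∎
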